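\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Pre}{\mathcal{P}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\rt}{\mathsf{root}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\title{Inverting the Inside Recursion:\\ Learning Smoothed PCFGs with Few or Sparsely Connected In-terminals}
\author{Claude}
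\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic context-free grammars (PCFGs) are a standard setting for asking what language models can learn about syntax. [Deng, Gao, and Song arXiv 2023] read the inside recursion of a PCFG as a tensor contraction around a cycle, and showed how to fit one such contraction to a given tensor. We study the inverse problem for the whole recursion: recover the grammar from sentences alone, with no parse trees.

Consider a PCFG with $n$ words, $p$ pre-terminals and $k$ in-terminals (symbols that never emit a word directly). Assume that the emission matrix is well conditioned, and that the allowed rules with a pre-terminal child carry independent noise of inverse-polynomial size. We prove two results.
\begin{itemize}
\item If all rules are allowed and $k\le p/2$, the distribution of unlabeled parse trees can be learned in polynomial time from the sentences with at most five words.
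\item Let $k$ be arbitrary. Suppose that each in-terminal has at least one and fewer than $\sqrt{p/2}$ possible in-terminal children, that siblings have incomparable sets of children, and that every in-terminal is within $d$ steps of the root. Then the distribution of parse trees, with their in-terminal labels, can be learned in time $(nk)^{O(d^3)}$. For constant $d$ this is polynomial, and it allows $k$ to be any fixed power of $n$.
\end{itemize}
In both cases the grammar may be recursive and ambiguous. The output is a weighted grammar with inverse-polynomial $\ell_1$ error on the trees of up to any prescribed polynomial size.
\end{abstract}

\section{Introduction}

Large language models are trained on raw text, yet approximate parse trees can be read off their internal states. Zhao, Panigrahi, Ge and Arora \cite{zpga23} study this phenomenon on text generated by a probabilistic context-free grammar (PCFG). They show that the Inside-Outside algorithm \cite{b79} is optimal for predicting masked words, and that transformers can execute it. Their construction is handed the grammar. A learner has only the sentences.

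We use the same form of grammar. There are words $[n]$, a set $\Pre$ of $p$ \emph{pre-terminals}, and a disjoint set $\I$ of $k$ \emph{in-terminals}. A derivation starts from an in-terminal drawn from a distribution $\pi$. An in-terminal $a$ is rewritten as $bc$, where $b,c\in\I\cup\Pre$, with probability $\Pr[a\to bc]$. A pre-terminal $b$ emits the word $w$ with probability $O_{b,w}$. For a sentence $w_1\cdots w_L$, the probability that $a$ derives $w_i\cdots w_j$ satisfies the \emph{inside recursion}
\begin{align*}
p_{\mathrm{in}}(i,j,a)=\sum_{b,c}\sum_{m=i}^{j-1}p_{\mathrm{in}}(i,m,b)\,p_{\mathrm{in}}(m+1,j,c)\,\Pr[a\to bc].
\end{align*}
Deng, Gao and Song \cite{dgs23} observed that the three summation indices join the three factors in a cycle. This led them to the cycle rank of a tensor. They gave a $(1+\epsilon)$-approximation algorithm for it, which runs in input sparsity time plus a term exponential in $1/\epsilon$ and a polynomial of the rank.

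That algorithm factors a tensor that is given. In a corpus, neither the table $p_{\mathrm{in}}$ nor the rule tensor is given. We see only the probability of a whole sentence, which is a sum over all of its bracketings. This raises the following question.
\begin{center}
\emph{Can the factors of the inside recursion be recovered efficiently from sentences alone?}
\end{center}

This is the problem of unsupervised grammar induction, which goes back to Horning \cite{h69}. Tensor methods face two obstacles here. First, they usually need a known tree, whereas the tree of a PCFG is hidden and changes from one sentence to the next \cite{hkl12}. Second, an in-terminal emits no word, so there is no position in the sentence at which it can be observed. Some assumption is needed, because even learning probabilistic automata is as hard as learning noisy parities \cite{kmr+94}. We use smoothed analysis \cite{st04}, in the bounded-density form of \cite{bv06}.

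\begin{definition}[Smooth PCFG]\label{def:smooth}
An adversary fixes $\pi$, an emission matrix $O\in\R^{p\times n}$ with $\sigma_p(O)\ge1/\phi$, and a nonempty \emph{child set} $N(a)\subseteq\I$ for each $a\in\I$. The rule $a\to bc$ is \emph{allowed} if $b,c\in N(a)\cup\Pre$, and other rules have probability zero. The PCFG is \emph{$\phi$-smooth} if the probabilities of the allowed rules with at least one pre-terminal child are independent random variables with densities at most $\phi$. The remaining mass of each $a$ is divided among its allowed rules with two in-terminal children, in any way, possibly depending on these variables.
\end{definition}

For example, the adversary may prescribe each random probability up to an interval of length $1/\phi$. The learner is not told the child sets.

\subsection{Our Result}

In this paper a \emph{labeled tree} has words at its leaves and in-terminals at its internal nodes, with the pre-terminals summed out. An \emph{unlabeled tree} keeps only the words and the bracketing. Our first result allows every rule.

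\begin{theorem}[Few in-terminals, informal version of Theorem~\ref{thm:dense}]\label{thm:dense_informal}
Consider a $\phi$-smooth PCFG with $N(a)=\I$ for all $a$ and $k\le p/2$. There is an algorithm that uses $\poly(n,\phi,L,1/\epsilon)$ time and sampled sentences, and outputs a grammar with real weights. With probability $9/10$, its total absolute error on the unlabeled trees with at most $L$ leaves is at most $\epsilon$. The algorithm uses only the frequencies of sentences with at most five words.
\end{theorem}

The endpoint $k=p/2$ is included. It is the ratio used in the neural PCFGs of \cite{kdr19,yzt21}. Our second result replaces the global bound on $k$ by a local one.

\begin{definition}[Sparsely connected]\label{def:sparse}
A PCFG is \emph{sparsely connected with depth $d\ge1$} if $\pi$ is concentrated on one symbol $\rt$ and the following hold for every $a\in\I$.
\begin{itemize}
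\item[(S1)] $\sum_{b\in N(a)}|N(b)|<p/2$.
\item[(S2)] If $b,b'\in N(a)$ are distinct, then $N(b')\not\subseteq N(b)$.
\item[(S3)] The symbol $a$ is reached from $\rt$ in at most $d$ steps, where a step goes from $b$ to a member of $N(b)$.
\end{itemize}
\end{definition}

Conditions (S1) and (S2) hold, for example, if the child sets are distinct and have a common size below $\sqrt{p/2}$. The depth bounds only shortest paths. Parse trees can be arbitrarily tall.

\begin{theorem}[Any number of in-terminals, informal version of Theorem~\ref{thm:sparse}]\label{thm:sparse_informal}
Consider a $\phi$-smooth PCFG that is sparsely connected with depth $d$. There is an algorithm that uses $(nk\phi)^{O(d^3)}\poly(L/\epsilon)$ time and sampled sentences, and outputs a grammar with nonnegative weights. With probability $9/10$, up to renaming, it has the true in-terminals and child sets, and its total absolute error on the labeled trees with at most $L$ leaves is at most $\epsilon$.
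\end{theorem}

The number of hidden symbols can thus be far larger than the vocabulary. For instance, let $\I=[r]^d$ with $d\ge2$ and $2r^2<p=n$, and let $N(a_1\cdots a_d)=\{a_2\cdots a_dc:c\in[r]\}$. With $r\approx\sqrt{n/2}$ and constant $d$, we learn $k=\Theta(n^{d/2})$ in-terminals in polynomial time. With $r=2$ and only nine words, we learn $k=2^d$ in-terminals in time quasi-polynomial in $k$.

Both outputs can be used for parsing. Running Inside-Outside on them gives posterior span probabilities that are accurate on average (Remark~\ref{rem:parse}). In the second theorem these include the labeled marginals used by the Labelled-Recall parser \cite{g96}. We have not optimized the exponents, and we do not treat dense grammars with $k>p/2$.

\paragraph{Roadmap.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:overview} outlines the proofs. Section~\ref{sec:prelim} fixes notation and collects standard tools. Section~\ref{sec:peel} inverts one level of the inside recursion under a deterministic condition, and Section~\ref{sec:smooth} shows that smooth grammars satisfy this condition. Sections~\ref{sec:dense} and~\ref{sec:sparse} prove the two theorems.

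\section{Related Work}\label{sec:related}

\subsection{Learning Grammars}

\paragraph{Learning from sentences}
Expectation-maximization \cite{b79,ly90} and neural parameterizations \cite{kdr19,yzt21} are the usual methods, and they have no global guarantee. The closest theoretical work is by Hsu, Kakade and Liang \cite{hkl12}. They found numerically that the parameters of a general PCFG are not identifiable. They also gave an estimator for the subclass in which the bracketing is uniformly random and both children are drawn independently from one transition matrix. Theorem~\ref{thm:dense_informal} is consistent with their negative finding, since it recovers the rules only up to a change of basis.

Bailly, Carreras, Luque and Quattoni \cite{bclq13} cast the problem as low-rank matrix completion and solve a nuclear norm relaxation. Clark and Fijalkow \cite{cf20} give a consistent estimator when each nonterminal has an anchor word and ambiguity is restricted. Parley, Cagnetta and Wyart \cite{pcw26} treat a family of grammars of uniform depth, using moments that involve the root label. Our models have no anchors, no observed labels and no bound on the height of a tree. We know of no published polynomial-time guarantee for either of them.

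\paragraph{Learning with a known tree}
Spectral algorithms learn hidden Markov models under singular value assumptions similar to our assumption on $O$ \cite{mr06,hkz12}. As in \cite{hkz12}, the output of Theorem~\ref{thm:dense_informal} may have negative weights. Spectral methods extend to latent-variable PCFGs when each training sentence comes with its tree \cite{csc+14}.

\subsection{Numerical Linear Algebra}

\paragraph{Tensor decomposition}
Relative error approximation of a given tensor is studied in \cite{swz19,mwz24,dgs23}. Smoothed analysis of overcomplete tensor decomposition was developed in \cite{bcmv14}. Our separation step computes an algebra that stabilizes a matrix space and diagonalizes a random element of it. This idea comes from simultaneous diagonalization \cite{lra93} and from vector space decomposition in circuit reconstruction \cite{gks20}. The matrix spaces that occur are the graphical spaces of \cite{lqw+23}.

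\paragraph{Hidden zero blocks}
Our first step finds a zero block that is common to a family of matrices and is hidden by a change of basis. Kipnis and Shamir \cite{ks98} solved a problem of this form in their attack on balanced oil and vinegar signatures. For $k$ well above $p/2$ our step resembles the unbalanced version \cite{kpg99}. This is only an analogy, and we prove no lower bound.

\section{Technique Overview}\label{sec:overview}

Let $g_\ell$ be the tensor of probabilities of sentences with $\ell$ words. Let $y_\ell$ be the vector-valued tensor of inside probabilities of the possible children of the root. Conditioning on the top rule gives
\begin{align*}
g_\ell(x_1,\dots,x_\ell)=x_\ell^\top\beta\,y_{\ell-1}(x_1,\dots,x_{\ell-1})+x_1^\top\gamma\,y_{\ell-1}(x_2,\dots,x_\ell)+\sum_{j=2}^{\ell-2}y_j^\top\Delta\,y_{\ell-j}.
\end{align*}
Everything on the right is unknown. We show how to recover all of it from $g$, up to a change of basis. We call this \emph{peeling}. It costs one word of sentence length.

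\paragraph{Step 1: Find the top rule.}
Suppose there are $s$ possible children. Fixing the middle word of $g_3$ gives a matrix $U_w\beta^\top+\gamma V_w^\top$ of rank $2s$, with one summand for each bracketing. Its row space contains the columns of $\beta$ for every $w$, while the rest of it moves with $w$. Intersecting the row spaces therefore finds $\beta$ when $2s<p$. Bordering the matrix with the two-word probabilities adds a dimension without adding rank, which handles $2s=p$. A linear system then gives $\gamma$ in the same basis.

\paragraph{Step 2: Rotate.}
The two leading terms both contain $y_{\ell-1}$, with its arguments shifted by one position. If the first argument is orthogonal to $\gamma$, one term vanishes and we can read off the other. If a later argument is orthogonal to $\gamma$, the identity moves it one position toward the front, and we repeat. This determines $y_{\ell-1}$ on all inputs.

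\paragraph{Step 3: Separate and recurse.}
In a dense grammar one peel reveals every in-terminal. In a sparse grammar it reveals only linear combinations of the root's children. Peeling those repeatedly would soon involve more than $p/2$ symbols. We therefore separate the individual children first. Their rules span the space of all matrices supported on a bipartite graph, written in unknown bases. By (S2), only diagonal matrices preserve this space under left multiplication. This identifies the true basis, and each child then serves as a new root.

\paragraph{Smoothed analysis.}
The matrices that we invert have dependent entries, and some of these entries are polynomials of high degree in the rule probabilities. We express the entries of each inverse as logarithmic derivatives of a determinant. One bound on the gradient then controls all of them.

\section{Preliminary}\label{sec:prelim}

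Section~\ref{sec:notation} gives notation, and Section~\ref{sec:series} writes the inside recursion in multilinear form. Section~\ref{sec:perturb} recalls matrix perturbation bounds. Section~\ref{sec:trees} converts errors in the weights into errors on trees.

\subsection{Notations}\label{sec:notation}

We write $\col M$ for the column space of $M$, $M^\dagger$ for its pseudoinverse, $\sigma_i(M)$ for its $i$-th largest singular value, and $\sigma_{\min}(M)=\min_{\|x\|=1}\|Mx\|$. The norm of a matrix is its spectral norm. The norm of a multilinear map is the Euclidean norm of its coefficients. The standard basis vectors are $e_i$.

Throughout, $K\ge2$ is a known upper bound on $n$, $k$, $\phi$ and $1/\delta$, where $\delta$ is the failure probability. A number is \emph{tame} if it is at most $K^{O(1)}$. A matrix $M$ is \emph{tame} if $\|M\|$ and $\|M^\dagger\|$ are tame. In each lemma, the exponents in the conclusion depend only on those in the hypothesis. A procedure has \emph{loss} $\Lambda$ if an input error $\eta\le1/\Lambda$ causes an output error of at most $\Lambda\eta$. Rounding errors can be absorbed into $\eta$, so we describe the algorithms in exact arithmetic.

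A \emph{draw} is the sentence produced by an independent derivation. If the derivation does not terminate, the draw is a special symbol.

\subsection{Inside Series}\label{sec:series}

We absorb the pre-terminals into the rules. For example, $\Pr[a\to bw]=\sum_{c\in\Pre}\Pr[a\to bc]\,O_{c,w}$ for $b\in\I$ and $w\in[n]$. This gives a \emph{word-level} PCFG, with rules $a\to bc$ for $b,c\in\I\cup[n]$ and the same labeled trees. Define $\beta_a,\gamma_a\in\R^{n\times k}$ and $\Delta_a\in\R^{k\times k}$ by
\begin{align*}
(\beta_a)_{w,b}=\Pr[a\to bw],\qquad(\gamma_a)_{w,b}=\Pr[a\to wb],\qquad(\Delta_a)_{b,c}=\Pr[a\to bc].
\end{align*}

A \emph{series} is a sequence $u=(u_\ell)_{\ell\ge2}$, where $u_\ell$ is an $\ell$-linear map on $\R^n$ with values in some $\R^s$. The \emph{inside series} $y$ takes values in $\R^k$. Its coordinate $y^a_\ell(e_{w_1},\dots,e_{w_\ell})$ is the probability that $a$ derives $w_1\cdots w_\ell$, so $\|y_\ell^a\|\le1$. We write $y^S$ for the coordinates in $S\subseteq\I$. The sentence probabilities form the series $f=\pi^\top y$.

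\begin{definition}[Splitting]
A scalar series $g$ \emph{splits over} a series $u$ with coefficients $(\beta,\gamma,\Delta)$ if, for all $\ell\ge3$,
\begin{align}\label{eq:split}
g_\ell(x_1,\dots,x_\ell)={}&x_\ell^\top\beta\,u_{\ell-1}(x_1,\dots,x_{\ell-1})+x_1^\top\gamma\,u_{\ell-1}(x_2,\dots,x_\ell)\notag\\
&+\sum_{j=2}^{\ell-2}u_j(x_1,\dots,x_j)^\top\Delta\,u_{\ell-j}(x_{j+1},\dots,x_\ell).
\end{align}
\end{definition}

The inside recursion says that $y^a$ splits over $y$ with coefficients $(\beta_a,\gamma_a,\Delta_a)$. Only the coordinates in $N(a)$ occur. If $g$ splits over $u$ and $T$ is invertible, then $g$ splits over $Tu$ with coefficients $(\beta T^{-1},\gamma T^{-1},T^{-\top}\Delta T^{-1})$.

A \emph{weighted grammar} gives real weights to the root labels and to the word-level rules. The weight of a labeled tree is the product of the weights it uses. The weight of an unlabeled tree is the sum over its labelings. The rules form a bilinear map $G:(\R^n\oplus\R^k)^2\to\R^k$. A \emph{change of basis} by an invertible $T$ replaces $\pi$ by $T^{-\top}\pi$, and replaces $G(v,v')$ by $T\,G(Dv,Dv')$, where $D=\diag(I_n,T^{-1})$. The inside series becomes $Ty$. The factors $T$ and $T^{-1}$ cancel along each edge, so every unlabeled tree keeps its weight. If $T$ is diagonal, so does every labeled tree.

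\subsection{Matrix Perturbation}\label{sec:perturb}

We use the following standard consequences of the Weyl, Wedin and Bauer--Fike theorems.

\begin{lemma}[See \cite{ss90}]\label{lem:perturb}
Let $\Lambda\ge2$ bound the dimensions of the real matrices below.
\begin{itemize}
\item[(a)] Suppose $\|M\|,\|M^\dagger\|\le\Lambda$. Discarding the singular values below $1/(2\Lambda)$ computes the rank of $M$, the projectors onto its row and column spaces, and $M^\dagger$, with loss $\Lambda^{O(1)}$. Every orthonormal basis of a computed space or its complement is within the same error of an orthonormal basis of the exact one.
\item[(b)] Suppose $P=T\diag(\lambda)T^{-1}$, where $\|P\|,\|T\|,\|T^{-1}\|\le\Lambda$ and $|\lambda_i-\lambda_j|\ge1/\Lambda$ for $i\ne j$. Then the unit left eigenvectors of $P$ can be computed, up to sign and order, with loss $\Lambda^{O(1)}$.
\end{itemize}
\end{lemma}

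\subsection{From Weights to Trees}\label{sec:trees}

\begin{lemma}\label{lem:trees}
Let $\epsilon\in(0,1)$. Suppose that every weight of a weighted grammar is within $\eta=\epsilon/(3L(n+k)^2)$ of the corresponding probability in a word-level PCFG. Then the total absolute error on labeled trees with at most $L$ leaves is at most $\epsilon$. The same holds for unlabeled trees.
\end{lemma}

\begin{proof}
Such a tree is a sequence of at most $L$ choices: the root label, followed by the rules in leftmost order. Pad finished sequences with forced choices of weight one. Each choice has at most $J=(n+k)^2$ options. Replace the true weights by the approximate ones, one position at a time, and sum over all sequences of length $L$. Each replacement contributes at most $J\eta(1+J\eta)^L$. The total is at most $LJ\eta\,e^{LJ\eta}\le\epsilon$. Summing over labels cannot increase the error.
\end{proof}

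\begin{remark}[Parsing]\label{rem:parse}
Let a sentence have probability $\rho$, and let some set of its trees, such as those containing a given span, have probability $\mu$. Let $\wh\rho,\wh\mu$ be the learned weights. Let $r$ be $\wh\mu/\wh\rho$ clipped to $[0,1]$, with $r=0$ if $\wh\rho\le0$. In each case $|\rho r-\mu|\le|\wh\rho-\rho|+|\wh\mu-\mu|$. Hence the largest error of such a posterior estimate, weighted by $\rho$ and summed over sentences of length at most $L$, is at most twice the total error on trees.
\end{remark}

\section{Peeling One Level}\label{sec:peel}

This section is deterministic. We define the condition that we need, prove the rotation lemma, and give the two procedures used by both algorithms.

\subsection{Regularity}

Let $A:\R^n\times\R^n\to\R^s$ be bilinear, let $\beta,\gamma\in\R^{n\times t}$, and let $\pi\in\R^t$. Define $U(x),V(x)\in\R^{n\times s}$ by
\begin{align*}
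U(x)^\top x'=A(x',x),\qquad V(x)^\top x'=A(x,x'),
\end{align*}
and put $U_w=U(e_w)$ and $V_w=V(e_w)$. A bar denotes one extra row:
\begin{align*}
\ov\beta=\begin{bmatrix}\beta\\ \pi^\top\end{bmatrix},\qquad
\ov\gamma=\begin{bmatrix}\gamma\\ \pi^\top\end{bmatrix},\qquad
\ov U=\begin{bmatrix}U\\0\end{bmatrix},\qquad
\ov V=\begin{bmatrix}V\\0\end{bmatrix}.
\end{align*}

\begin{definition}[Regularity]\label{def:regular}
The tuple $(\beta,\gamma,\pi,A)$ is \emph{$\kappa$-regular} if its members have norm at most $\kappa$ and there is a nonempty $W\subseteq[n]$ such that the following hold.
\begin{itemize}
\item[(R1)] The matrices $[\beta\ \gamma]$, $[\gamma\ U_w]$ and $[\beta\ V_w]$, for $w\in W$, have $\sigma_{\min}\ge1/\kappa$.
\item[(R2)] Every $v\in\R^{n+1}$ satisfies $\dist(v,\col\ov\beta)\le\kappa\max_{w\in W}\dist(v,\col[\ov\beta\ \ov V_w])$.
\item[(R3)] For every unit $\theta\in\R^s$ there are unit $x,x'$ with $\gamma^\top x=0$, $\beta^\top x'=0$ and $\theta^\top A(x,x')\ge1/\kappa$.
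\end{itemize}
It is \emph{regular} if it is $\kappa$-regular for a tame $\kappa$.
\end{definition}

Adding a row cannot decrease $\sigma_{\min}$, so (R1) also holds with bars.

\begin{lemma}[Inheritance]\label{lem:inherit}
Let $(\beta,\gamma,\pi,A)$ be regular. Let $Z$ be tame with full column rank, and let $T$ be tame with full row rank. Then $(\beta Z,\gamma Z,Z^\top\pi,TA)$ is regular with the same $W$. Moreover, every $v\in\R^{n+1}$ satisfies
\begin{align}\label{eq:nocommon}
\|v\|\le K^{O(1)}\max_{w\in W}\dist(v,\col\ov V_w).
\end{align}
\end{lemma}

\begin{proof}
The matrices in (R1) are multiplied on the right by $\diag(Z,Z)$ or $\diag(Z,T^\top)$, so (R1) persists. For (R3), apply the old condition to $T^\top\theta/\|T^\top\theta\|$.

For (R2), suppose that $v$ is within $\rho$ of $\col[\ov\beta Z\ \ \ov V_wT^\top]$ for all $w\in W$. By the old (R2), $v$ is within $\kappa\rho$ of some $\ov\beta a$. For a fixed $w\in W$, it is also within $\rho$ of some $\ov\beta Za'+\ov V_wb$. By (R1), $\|b\|\le\kappa(\kappa+1)\rho$. Hence $v$ is within $\rho+\kappa\|b\|$ of $\col(\ov\beta Z)$. The same argument with the term $\ov\beta Za'$ omitted gives \eqref{eq:nocommon}.
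\end{proof}

\subsection{Rotation}

For $\beta,\gamma\in\R^{n\times s}$ and an $m$-linear map $E$ with values in $\R^s$, define
\begin{align*}
\Phi_m(E)(x_1,\dots,x_{m+1})=x_{m+1}^\top\beta\,E(x_1,\dots,x_m)+x_1^\top\gamma\,E(x_2,\dots,x_{m+1}).
\end{align*}

\begin{lemma}[Rotation]\label{lem:rotate}
If $[\beta\ \gamma]$ is tame with full column rank, then $\|E\|\le K^{O(m)}\|\Phi_m(E)\|$ for every $E$.
\end{lemma}

\begin{proof}
Let a tame $\kappa\ge1$ bound the norms of $[\beta\ \gamma]$ and its pseudoinverse, and put $\rho=\|\Phi_m(E)\|$. Let $\omega_j$ be the supremum of $\|E(x_1,\dots,x_m)\|$ over vectors of norm at most one with $\gamma^\top x_j=0$.

If $\gamma^\top x_1=0$, the second term of $\Phi_m(E)$ vanishes. Maximizing over unit $x_{m+1}$ gives $\omega_1\le\kappa\rho$. For $j\ge2$, the vector $x_j$ is argument number $j-1$ of $E$ in the second term. So $\omega_j\le\kappa(\rho+\kappa\omega_{j-1})$, and therefore $\omega_m\le K^{O(m)}\rho$.

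If instead $\beta^\top x_m=0$, then $\Phi_m(E)(x_0,x_1,\dots,x_m)=x_0^\top\gamma E(x_1,\dots,x_m)$. In this case $\|E(x_1,\dots,x_m)\|\le\kappa\rho$ for vectors of norm at most one.

For an arbitrary unit $x_m$, let $x''$ be the least-norm solution of $\beta^\top x''=0$ and $\gamma^\top x''=\gamma^\top x_m$. Then $\|x''\|\le\kappa^2$ and $\gamma^\top(x_m-x'')=0$. Adding the two cases bounds every coefficient of $E$ by $K^{O(m)}\rho$. There are $sn^m=K^{O(m)}$ coefficients.
\end{proof}

\subsection{Recovering the Children}

Given $g_3$ and a bilinear form $h$, define the $(n+1)\times(n+1)$ matrices
\begin{align*}
M(x)=\begin{bmatrix}g_3(\cdot,x,\cdot)&h(\cdot,x)\\h(x,\cdot)&0\end{bmatrix},\qquad M_w=M(e_w).
\end{align*}
When an argument of $M$ or $A$ lies in $\R^{n+1}$, we ignore its last coordinate.

\begin{algorithm}[ht]
\caption{Inverting one level of the inside recursion}\label{alg:peel}
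\begin{algorithmic}[1]
\Procedure{Peel}{$h,g_3,\dots,g_{\ell+1}$}\Comment{Lemma~\ref{lem:peel}}
\State Count the singular values of each $M_w$ that are at least $1/(2\kappa^2)$.
\State Let $2s$ be the largest count, and let $W'$ be the set of words attaining it.
\State For $w\in W'$, let $\Pi_w$ project onto the top $2s$ right singular vectors of $M_w$.
\State $\ov\beta\gets$ orthonormal eigenvectors for the $s$ smallest eigenvalues of $\sum_{w\in W'}(I-\Pi_w)$.
\State $\Pi_R\gets I-\ov\beta\,\ov\beta^\top$, and $\Pi_L\gets$ the projector onto $(\col[M_1\Pi_R\ \cdots\ M_n\Pi_R])^\perp$.
\State Solve \eqref{eq:gamma} for $\ov\gamma$. Read $\beta,\pi,\gamma$ from $\ov\beta,\ov\gamma$.
\State $z_2\gets\Phi_2^\dagger g_3$. Solve \eqref{eq:delta} for $\Delta$.
\For{$m=3\to\ell$}
\State $z_m\gets\Phi_m^\dagger\big(g_{m+1}-\sum_{j=2}^{m-1}z_j^\top\Delta\,z_{m+1-j}\big)$, with arguments as in \eqref{eq:split}.
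\EndFor
\State \Return $\pi,z_2,\dots,z_\ell$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Peeling]\label{lem:peel}
Let $\ell\ge3$, and suppose that the following conditions hold.
\begin{itemize}
\item The series $g$ splits over an $\R^s$-valued series $u$ with coefficients $(\beta,\gamma,\Delta)$.
\item The norms of $\Delta$ and $u_2,\dots,u_\ell$ are tame.
\item For some $\pi\in\R^s$, possibly zero, $(\beta,\gamma,\pi,u_2)$ is $\kappa$-regular for a known tame $\kappa$, and $h=\pi^\top u_2$.
\end{itemize}
Then \textsc{Peel} returns $T^{-\top}\pi$ and $Tu_2,\dots,Tu_\ell$ for some tame invertible $T$. It has loss $K^{O(\ell^2)}$, where $T$ may depend on the input errors. It uses $n^{O(\ell)}$ linear algebra operations on matrices of size $n^{O(\ell)}$.
\end{lemma}

\begin{proof}
We first consider exact inputs. Put $A=u_2$. By \eqref{eq:split} at length three and $h=\pi^\top A$,
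\begin{align}\label{eq:slice}
M(x)=\ov U(x)\ov\beta^\top+\ov\gamma\,\ov V(x)^\top=[\ov U(x)\ \ \ov\gamma]\,[\ov\beta\ \ \ov V(x)]^\top.
\end{align}

\paragraph{Finding $\beta$.}
Every $M_w$ has rank at most $2s$. For $w\in W$, (R1) gives $\sigma_{2s}(M_w)\ge\kappa^{-2}$. So the algorithm finds the correct $s$, and $W\subseteq W'$. For $w\in W'$, the matrix $M_w$ is tame of rank $2s$, so its row space is $\col[\ov\beta\ \ov V_w]$. Thus $\sum_{w\in W'}(I-\Pi_w)$ vanishes on $\col\ov\beta$. By (R2), its eigenvalues on the orthogonal complement are at least $\kappa^{-2}$.

The computed basis is therefore $\ov\beta T^{-1}$ for a tame invertible $T$. Replace $u$ by $Tu$, and transform $\beta,\gamma,\Delta,\pi$ accordingly. The inputs do not change, and regularity persists by Lemma~\ref{lem:inherit}. From now on, $\ov\beta$ is known and has orthonormal columns.

\paragraph{Finding $\gamma$.}
We have $M_w\Pi_R=\ov\gamma(\Pi_R\ov V_w)^\top$. For $w\in W$, the matrix $\Pi_R\ov V_w$ is tame with full column rank, by (R1). So $[M_1\Pi_R\ \cdots\ M_n\Pi_R]$ is tame and has column space $\col\ov\gamma$. For $v\in\col\Pi_L$ and $v'\in\col\Pi_R$, equation \eqref{eq:slice} gives
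\begin{align*}
\ov\beta^\top M(v')^\top v=A(v,v'),\qquad M(v)\,v'=\ov\gamma\,A(v,v').
\end{align*}
Both left sides are known. Let $(v,v')$ range over all pairs $(\Pi_Le_i,\Pi_Re_j)$, and collect these left sides as the columns of matrices $F_1$ and $F_2$. Then
\begin{align}\label{eq:gamma}
F_2=\ov\gamma F_1 .
\end{align}
The vectors $x,x'$ in (R3), padded with a zero, lie in $\col\Pi_L$ and $\col\Pi_R$. Hence $\|\theta^\top F_1\|\ge K^{-O(1)}$ for every unit $\theta$. So $F_1$ is tame with full row rank, and $\ov\gamma=F_2F_1^\dagger$.

\paragraph{Finding the series.}
The maps $\Phi_m$ are now known, and they are injective by Lemma~\ref{lem:rotate}. Since $g_3=\Phi_2(u_2)$, we get $z_2=u_2$. Let $\Pi_\gamma$ and $\Pi_\beta$ project $\R^n$ onto $\ker\gamma^\top$ and $\ker\beta^\top$. By \eqref{eq:split} at length four,
\begin{align}\label{eq:delta}
\Pi_\gamma\,g_4(\cdot,e_w,e_w,\cdot)\,\Pi_\beta=(\Pi_\gamma U_w)\,\Delta\,(\Pi_\beta V_w)^\top\qquad\text{for all }w\in[n].
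\end{align}
For $w\in W$, both $\Pi_\gamma U_w$ and $\Pi_\beta V_w$ are tame with full column rank, by (R1). So this linear system for $\Delta$ is tame and has a unique solution. Finally, \eqref{eq:split} at length $m+1$ and induction give $z_m=u_m$ for $3\le m\le\ell$.

\paragraph{Stability.}
For a small enough input error, $s$ is still correct, $W\subseteq W'$, and the exact matrices satisfy $\sigma_{2s}(M_w)\ge1/(4\kappa^2)$ for $w\in W'$. The argument above applies to every such $W'$ and to every orthonormal basis of $\col\ov\beta$. Compare the actual run with the exact run that uses the same $W'$ and the nearby basis supplied by Lemma~\ref{lem:perturb}(a). Before the loop there are a constant number of stages. Each consists of sums, products, and projectors or pseudoinverses of tame matrices, so their total loss is $K^{O(1)}$. By Lemmas~\ref{lem:rotate} and~\ref{lem:perturb}(a), round $m$ of the loop multiplies the error by $K^{O(m)}$. The total loss is $K^{O(\ell^2)}$.
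\end{proof}

\subsection{Recovering the Rules}

Once the children are known, the rules of any parent can be found. The parent's own coefficients need not be regular.

\begin{lemma}[Fitting]\label{lem:fit}
Suppose that $g$ splits over $u$ with coefficients $(\beta',\gamma',\Delta')$. Suppose that these coefficients and $u_3$ have tame norms, and that $u_2$ is the last member of some regular tuple. Then $g_3,g_4,u_2,u_3$ determine $(\beta',\gamma',\Delta')$, and a procedure \textsc{Fit}$(g,u)$ computes them in polynomial time with loss $K^{O(1)}$.
\end{lemma}

\begin{proof}
We have $g_3(\cdot,e_w,\cdot)=U_w\beta'^\top+\gamma'V_w^\top$. We show that this linear system for $(\beta',\gamma')$ is tame and injective. Take any $B,C\in\R^{n\times s}$, and suppose that $E_w=U_wB^\top+CV_w^\top$ has norm at most $\rho$ for all $w$. For $w\in W$,
\begin{align*}
B=(U_w^\dagger E_w)^\top-V_w(U_w^\dagger C)^\top .
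\end{align*}
So each column of $B$, padded with a zero, is within $\kappa\rho$ of $\col\ov V_w$ for all $w\in W$. By \eqref{eq:nocommon}, $\|B\|\le K^{O(1)}\rho$. Then $C=(E_w-U_wB^\top)(V_w^\dagger)^\top$ obeys a bound of the same form.

Least squares therefore gives $\beta'$ and $\gamma'$. Subtract their two terms from $g_4$, and set $x_2=x_4=e_w$. What remains is $U_w\Delta'U_w^\top$. By (R1), these equations, over all $w$, form a tame injective system for $\Delta'$. Lemma~\ref{lem:perturb}(a) bounds the loss.
\end{proof}

\section{Smoothed Analysis}\label{sec:smooth}

We now show that regularity holds with high probability. The only probabilistic tool is the following lemma.

\begin{lemma}[Logarithmic derivative]\label{lem:logder}
Let $\xi\in\R^m$ have independent coordinates with densities at most $\phi$. Let $\chi$ be a nonzero polynomial of degree at most $D$. With probability at least $1-\delta$, we have $\chi(\xi)\ne0$ and
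\begin{align*}
\|\nabla\chi(\xi)\|_\infty\le\frac{2mD^2\phi}{\delta}\,|\chi(\xi)|.
\end{align*}
\end{lemma}

\begin{proof}
Fix all coordinates except $\xi_i$. Almost surely, $\chi$ becomes a nonzero polynomial in $\xi_i$, with at most $D$ complex roots $r_j$. Put $\rho=\delta/(2mD\phi)$. Except with probability $2D\phi\rho=\delta/m$, the point $\xi_i$ is at distance at least $\rho$ from every root. In that case $|\partial_i\chi/\chi|=|\sum_j(\xi_i-r_j)^{-1}|\le D/\rho$. Take a union bound over $i$.
\end{proof}

Call a linear function of $\xi$ \emph{steerable} if it has a right inverse of tame norm. Suppose that $m$ is tame and that a square matrix $H$ is a steerable function of $\xi$. Then $\det H$ is a nonzero polynomial. Its logarithmic derivative, in a direction that changes only $H_{ij}$ at unit speed, is $(H^{-1})_{ji}$. So Lemma~\ref{lem:logder} gives:
\begin{align}\label{eq:steer}
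\text{a steerable square matrix has an inverse of tame norm, with probability }1-\delta.
\end{align}

\begin{lemma}[Smooth tuples are regular]\label{lem:smooth}
Suppose that the following conditions hold.
\begin{itemize}
\item The matrix $O\in\R^{p\times n}$ is row-stochastic, and $\sigma_p(O)\ge1/\phi$.
\item The arrays $\beta^\circ,\gamma^\circ\in[0,1]^{p\times t}$ and $A^\circ\in[0,1]^{s\times p\times p}$ have jointly independent entries with tame density bounds, where $1\le s\le t$.
\item Either $\pi=0$ and $2t<p$, or $\pi\in\R^t$ is a fixed probability vector and $2t\le p$.
\end{itemize}
View $A^\circ$ as a bilinear map to $\R^s$, and let $A(x,x')=A^\circ(Ox,Ox')$. Then $(O^\top\beta^\circ,O^\top\gamma^\circ,\pi,A)$ is regular with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
The norm bounds are immediate. We use $O(p)$ events below, and give each an equal share of the failure probability.

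Choose $p$ columns of $O$ whose determinant has the largest absolute value. Call the resulting matrix $O_0$, and number the words so that its columns are $W=[p]$. By Cramer's rule, $O=O_0C$ with $|C_{ij}|\le1$. Hence $\sigma_p(O_0)\ge1/(\phi\sqrt{pn})$. Define $U^\circ_w,V^\circ_w\in\R^{p\times s}$ by
\begin{align*}
(U_w^\circ)^\top x=A^\circ(x,Oe_w),\qquad(V_w^\circ)^\top x=A^\circ(Oe_w,x).
\end{align*}
Then $U_w=O^\top U_w^\circ$ and $V_w=O^\top V_w^\circ$. Since $O_0^{-1}$ has tame norm, each of the families $(U_w^\circ)_{w\in W}$ and $(V_w^\circ)_{w\in W}$ is a steerable function of $A^\circ$.

\paragraph{Condition (R1).}
The matrices $[\beta^\circ\ \gamma^\circ]$, $[\gamma^\circ\ U_w^\circ]$ and $[\beta^\circ\ V_w^\circ]$ have at most $p$ columns. Their top square submatrices are steerable. Apply \eqref{eq:steer}, and multiply by the tame injective matrix $O^\top$.

\paragraph{Condition (R3).}
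Condition on $\beta^\circ$ and $\gamma^\circ$. Choose a unit vector $x^\circ\perp\col\gamma^\circ$ and orthonormal vectors $r_1,\dots,r_s\perp\col\beta^\circ$. This is possible because $p-t\ge s$. The $s\times s$ matrix with columns $A^\circ(x^\circ,r_j)$ is steerable. By \eqref{eq:steer}, every unit $\theta$ has a $j$ with $|\theta^\top A^\circ(x^\circ,r_j)|\ge K^{-O(1)}$. Normalize $x=O^\dagger x^\circ$ and $x'=\pm O^\dagger r_j$.

\paragraph{Condition (R2).}
Condition on $\beta^\circ$, which almost surely has full column rank. Bars again denote the extra row. Let $\mathcal H=(\R^p\times\{0\})+\col\ov\beta^\circ$. Its dimension is $p$ if $\pi=0$, and $p+1$ otherwise. Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of $\col\ov\beta^\circ$ in $\mathcal H$. In both cases their number $q$ satisfies $s+1\le q\le p$.

The map $v\mapsto Q^\top(v;0)$ from $\R^p$ to $\R^q$ has a right inverse of tame norm. This is clear if $\pi=0$. Otherwise some column of $\ov\beta^\circ$ has last entry at least $1/t$. Subtracting a multiple of this column from $Qe_i$ clears the last coordinate and does not change the image under $Q^\top$.

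For $w\in[q]$, form $Z_w\in\R^{q\times(q-1)}$ by appending $q-1-s$ columns to $Q^\top\ov V_w^\circ$. The new entries are independent and uniform on $[0,1]$, and are used only in the analysis. The family $(Z_w)_{w\in[q]}$ is steerable. Define the cofactor vector $c_w$ by $\langle c_w,v\rangle=\det[Z_w\ v]$, and put
\begin{align*}
\chi=\det[c_1\ \cdots\ c_q].
\end{align*}
This polynomial has degree at most $q^2$. It is nonzero because the $Z_w$ can take arbitrary values. We work on the event of Lemma~\ref{lem:logder} for $\chi$. Put $\nu_w=c_w/\|c_w\|$ and $\Theta=[\nu_1\ \cdots\ \nu_q]$.

Fix $w$ and $i$, and let $E=\nu_we_i^\top$. Move $Z_w$ along the line $(I+\tau E)Z_w$, keeping the other matrices fixed. By steerability, this motion comes from a direction of tame norm in the underlying variables. The direction depends on the current point, which is harmless because Lemma~\ref{lem:logder} bounds the whole gradient. The cofactor vector becomes $\det(I+\tau E)(I+\tau E)^{-\top}c_w$. Its derivative at $\tau=0$ is $(\tr E)c_w-\|c_w\|e_i$. Therefore
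\begin{align*}
\frac1\chi\cdot\frac{d\chi}{d\tau}\Big|_{\tau=0}=\tr E-(\Theta^{-1})_{w,i}.
\end{align*}
Since $|\tr E|\le1$, we conclude that $\|\Theta^{-1}\|$ is tame.

Now let $v\in\R^{p+1}$ be within $\rho$ of $\col[\ov\beta^\circ\ \ov V_w^\circ]$ for all $w\in W$. Its component orthogonal to $\mathcal H$ has norm at most $\rho$. For $w\in[q]$, the unit vector $Q\nu_w$ is orthogonal to $\col[\ov\beta^\circ\ \ov V_w^\circ]$, so $|\nu_w^\top Q^\top v|\le\rho$. Thus $\|Q^\top v\|\le\sqrt q\,\|\Theta^{-1}\|\rho$, and $\dist(v,\col\ov\beta^\circ)\le K^{O(1)}\rho$.

Finally, the tame injective matrix $J=\diag(O^\top,1)$ maps $\ov\beta^\circ$ to $\ov\beta$ and $\ov V_w^\circ$ to $\ov V_w$. If $v\in\R^{n+1}$ is within $\rho$ of every $\col[\ov\beta\ \ov V_w]$, $w\in W$, then $\|v-JJ^\dagger v\|\le\rho$. Applying the previous paragraph to $J^\dagger v$, with $\|J^\dagger\|\rho$ in place of $\rho$, proves (R2).
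\end{proof}

\section{Grammars with Few In-terminals}\label{sec:dense}

When $2k\le p$, one call to \textsc{Peel} reveals all of the in-terminals.

\begin{algorithm}[ht]
\caption{Learning a grammar with few in-terminals}\label{alg:dense}
\begin{algorithmic}[1]
\Procedure{LearnDense}{draws}\Comment{Theorem~\ref{thm:dense}}
\State Estimate $f_2,\dots,f_5$ by the frequencies of sentences among the draws.
\State $(\pi',z_2,z_3,z_4)\gets\textsc{Peel}(f_2,f_3,f_4,f_5)$.
\For{$a=1\to k$}
\State $(\beta'_a,\gamma'_a,\Delta'_a)\gets\textsc{Fit}(z^a,z)$.
\EndFor
\State \Return the grammar with root weights $\pi'$ and rule weights $(z_2^a,\beta'_a,\gamma'_a,\Delta'_a)_{a\in[k]}$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Formal version of Theorem~\ref{thm:dense_informal}]\label{thm:dense}
Consider a $\phi$-smooth PCFG with $N(a)=\I$ for all $a$ and $2k\le p$. Let $\epsilon,\delta\in(0,1)$ and $L\ge2$, and suppose that $\phi$ is known. Algorithm~\ref{alg:dense} uses $\poly(n,\phi,1/\delta)\cdot(L/\epsilon)^2$ draws and $\poly(n,\phi,1/\delta,L/\epsilon)$ time. With probability at least $1-\delta$ over the grammar and the draws, it returns a weighted grammar with $k$ in-terminals such that
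\begin{align*}
\sum_{\substack{\tau\ \mathrm{unlabeled}\\ \mathrm{at\ most}\ L\ \mathrm{leaves}}}\big|\mathrm{weight}(\tau)-\Pr[\tau]\big|\le\epsilon .
\end{align*}
\end{theorem}

\begin{proof}
The series $f=\pi^\top y$ splits over $y$ with coefficients $(\beta,\gamma,\Delta)=\sum_a\pi_a(\beta_a,\gamma_a,\Delta_a)$, and $f_2=\pi^\top y_2$. We have $\beta=O^\top\beta^\circ$ and $\gamma=O^\top\gamma^\circ$, where
\begin{align*}
\beta^\circ_{c,b}=\sum_a\pi_a\Pr[a\to bc],\qquad\gamma^\circ_{c,b}=\sum_a\pi_a\Pr[a\to cb]\qquad(b\in\I,\ c\in\Pre).
\end{align*}
Also $y_2(x,x')=A^\circ(Ox,Ox')$, where $A^\circ$ lists the rules with two pre-terminal children.

Choose $a^*$ with $\pi_{a^*}\ge1/k$. For every $a\ne a^*$, condition on the rules of $a$ with exactly one pre-terminal child. The entries of $\beta^\circ,\gamma^\circ,A^\circ$ are then independent, with densities at most $k\phi$. By Lemma~\ref{lem:smooth} with $s=t=k$, the tuple $(\beta,\gamma,\pi,y_2)$ is regular with probability at least $1-\delta/2$.

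With $m$ draws, the expected squared Euclidean error of the vector of frequencies is at most $1/m$. By Markov's inequality, the error is at most $\eta=\sqrt{2/(m\delta)}$ with probability at least $1-\delta/2$.

By Lemma~\ref{lem:peel}, \textsc{Peel} returns $T^{-\top}\pi$ and $Ty_2,Ty_3,Ty_4$ within error $K^{O(1)}\eta$, for a tame invertible $T$. Each coordinate of $Ty$ splits over $Ty$, and its coefficients are the rule weights after the change of basis by $T$. By Lemmas~\ref{lem:inherit} and~\ref{lem:fit}, \textsc{Fit} returns these weights within error $K^{O(1)}\eta$.

In the analysis, change the basis of the output by $T^{-1}$. This preserves the weights of unlabeled trees, and it gives a grammar within $K^{O(1)}\eta$ of the true word-level PCFG. Lemma~\ref{lem:trees} applies once $m=K^{O(1)}(L/\epsilon)^2$ is large enough.

\paragraph{Time complexity.}
Counting takes $O(m+n^5)$ operations, since a sentence can be discarded at its sixth word. The rest is linear algebra in dimension $n^{O(1)}$. Since $k\le p\le n$, we may take $K=\max\{n,\phi,1/\delta\}$.
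\end{proof}

\section{Sparsely Connected Grammars}\label{sec:sparse}

In this section the PCFG is $\phi$-smooth and sparsely connected with depth $d$. We first show how to separate siblings, and then explore the grammar from its root.

\subsection{Separating Siblings}

A \emph{group} is either $\{\rt\}$ or a child set $N(a)$. For a group $S$, put
\begin{align*}
S'=\bigcup_{b\in S}N(b),\qquad\mathcal E_S=\{(b,c):b\in S,\ c\in N(b)\}.
\end{align*}
By (S1), and because child sets are nonempty, $1\le|S'|\le|\mathcal E_S|<p/2$. Let $\beta_S,\gamma_S\in\R^{n\times\mathcal E_S}$ have columns $\beta_be_c$ and $\gamma_be_c$, for $(b,c)\in\mathcal E_S$.

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, the following hold for a tame $\kappa$.
\begin{itemize}
\item[(a)] For every group $S$, the tuple $(\beta_S,\gamma_S,0,y_2^{S'})$ is $\kappa$-regular.
\item[(b)] For every set $S\subseteq\I$ that is a group or has at most two elements, the matrix with columns $\vect(y_2^b)$, $b\in S$, has $\sigma_{\min}\ge1/\kappa$.
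\end{itemize}
\end{lemma}

\begin{proof}
Before $O$ is applied, the entries of the tuple in (a) are probabilities of distinct random rules. So (a) follows from Lemma~\ref{lem:smooth}, with $t=|\mathcal E_S|$, $s=|S'|$ and $\pi=0$.

For (b) with $|S|\le2$, restrict the rules with two pre-terminal children to $|S|$ pairs of pre-terminals. This gives a steerable square matrix. Apply \eqref{eq:steer} and multiply by $O^\top\otimes O^\top$. For $S=N(a)$, choose a group $S_0$ that contains $a$. Then $S\subseteq S_0'$, and (R1) for the tuple of $S_0$ gives the bound. Take a union bound over these $O(k^2)$ events.
\end{proof}

Assume these events from now on. Let $m_b$ be the sum of the entries of $y_2^b$, so that $1/\kappa\le m_b\le1$. The \emph{normalized series} of $b$ is $\wt y^b=y^b/m_b$. Any nonzero multiple of $y^b$ determines it. By (b),
\begin{align}\label{eq:apart}
\|\wt y_2^b-\wt y_2^{b'}\|\ge1/\kappa\qquad\text{for }b\ne b'.
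\end{align}

A \emph{mixture} of a group $S$ is a series $z=Ty^S$, with $T$ invertible, such that the coordinates of $z_2$ are orthonormal. Any invertible combination of $y^S$ becomes a mixture after multiplication by the inverse square root of the Gram matrix of its length-two coordinates. We call this \emph{whitening}. By (b), every mixture has
\begin{align}\label{eq:mixture}
\|T\|\le\kappa,\qquad\|T^{-1}\|\le\sqrt k .
\end{align}
These bounds do not depend on how the mixture was obtained, so condition numbers will not grow during the recursion.

\begin{algorithm}[ht]
\caption{Separating the members of a group}\label{alg:separate}
\begin{algorithmic}[1]
\Procedure{Separate}{$z_2,\dots,z_{\ell+1}$}\Comment{Lemma~\ref{lem:separate}}
\State Draw a standard Gaussian vector $\theta$, and let $g=\theta^\top z$.
\State $z'\gets$ the series returned by $\textsc{Peel}(0,g_3,\dots,g_{\ell+1})$.
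\State For each coordinate $i$ of $z$, let $\wt\beta_i$ be the first matrix returned by $\textsc{Fit}(z^i,z')$.
\State For each word $w$, let $\wt B_w$ be the matrix whose $i$-th row is row $w$ of $\wt\beta_i$.
\State $\wt{\mathcal B}\gets\mathrm{span}\{\wt B_w\}$, and $\mathcal A\gets\{P:P\wt B_w\in\wt{\mathcal B}\text{ for all }w\}$.
\State $P\gets$ the orthogonal projection of a standard Gaussian matrix onto $\mathcal A$.
\For{each left eigenvector $v$ of $P$}
\State Scale $v$ so that the entries of $v^\top z_2$ sum to one.
\State Let the rows of $R$ be an orthonormal basis of the row space of $\sum_iv_i\wt\beta_i$.
\State Output $v^\top z$ together with the whitening of $Rz'$.
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Separation]\label{lem:separate}
Let $\ell\ge3$, and let $z$ be a mixture of a group $S$, given up to length $\ell+1$. With probability at least $1-\delta$, \textsc{Separate} outputs the following for each $b\in S$, with loss $K^{O(\ell^2)}$:
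\begin{itemize}
\item the normalized series $\wt y^b$, up to length $\ell+1$;
\item a mixture of $N(b)$, up to length $\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $z=Ty^S$. Below, $\beta_b$ is restricted to its columns in $S'$.

\paragraph{Peeling a random combination.}
We have $g=\vartheta^\top y^S$, where $\vartheta=T^\top\theta$. By \eqref{eq:mixture}, each $\vartheta_b$ is Gaussian with standard deviation between $1/\sqrt k$ and $\kappa$. So with probability $1-\delta/2$, all of the numbers $|\vartheta_b|$ and $1/|\vartheta_b|$ are tame. The series $g$ splits over $y^{S'}$, and its first two coefficients are $\beta_SZ$ and $\gamma_SZ$, where
\begin{align*}
Z_{(b,c),c'}=\vartheta_b\cdot\mathbf 1[c=c'].
\end{align*}
The columns of $Z$ have disjoint nonempty supports, so $Z$ is tame with full column rank. By Lemmas~\ref{lem:inherit} and~\ref{lem:peel}, $z'=T'y^{S'}$ for a tame invertible $T'$. Lemma~\ref{lem:fit} then gives
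\begin{align}\label{eq:betatilde}
\wt\beta_i=\sum_{b\in S}T_{i,b}\,\beta_b\,T'^{-1},\qquad\wt B_w=TB_wT'^{-1},
\end{align}
where $B_w\in\R^{S\times S'}$ has entries $(B_w)_{b,c}=\Pr[b\to cw]$.

\paragraph{The stabilizer is diagonal.}
Let $\mathcal B$ be the space of all $S\times S'$ matrices supported on $\mathcal E_S$. The entries of $B_w$ on this support form row $w$ of $\beta_S$. By (R1), $\beta_S$ is tame with full column rank. So the $B_w$ span $\mathcal B$, and each matrix unit $e_be_c^\top\in\mathcal B$ is a combination of them with tame coefficients. In particular, $\wt{\mathcal B}=T\mathcal BT'^{-1}$ is the row space of a tame matrix.

Let $\Psi$ map $P$ to the list of components of the $P\wt B_w$ orthogonal to $\wt{\mathcal B}$. Then $\mathcal A=\ker\Psi$. Put $P_0=T^{-1}PT$. If $P_0$ is diagonal, then $P_0\mathcal B\subseteq\mathcal B$, so $\Psi(P)=0$. In general, for distinct $b,b'\in S$, use (S2) to choose $c\in N(b')\setminus N(b)$. Then $e_{b'}e_c^\top\in\mathcal B$. The entry of $P_0e_{b'}e_c^\top$ at $(b,c)\notin\mathcal E_S$ is $(P_0)_{b,b'}$. Hence
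\begin{align*}
|(P_0)_{b,b'}|\le\dist(P_0e_{b'}e_c^\top,\mathcal B)\le K^{O(1)}\|\Psi(P)\|.
\end{align*}
This proves that
\begin{align*}
\mathcal A=\{T\diag(\lambda)T^{-1}:\lambda\in\R^S\}.
\end{align*}
It also proves that $\dist(P,\mathcal A)\le K^{O(1)}\|\Psi(P)\|$, so $\Psi$ is tame.

\paragraph{Reading off the symbols.}
For $b\ne b'$, the linear functional $\lambda_b-\lambda_{b'}$ on $\mathcal A$ equals one at $Te_be_b^\top T^{-1}$. So its norm is at least $K^{-O(1)}$. With probability $1-\delta/2$, the random $P$ therefore has tame norm, and its eigenvalues are at least $K^{-O(1)}$ apart. Its left eigenvectors are the rows of $T^{-1}$. After scaling, $v^\top=e_b^\top T^{-1}/m_b$, and so $v^\top z=\wt y^b$.

By \eqref{eq:betatilde}, $\sum_iv_i\wt\beta_i=\beta_bT'^{-1}/m_b$. The columns of $\beta_b$ outside $N(b)$ vanish, and those in $N(b)$ form a tame matrix with full column rank. So this sum is tame, and its row space is spanned by the rows of $T'^{-1}$ indexed by $N(b)$. Thus $Rz'=T''y^{N(b)}$ for a tame invertible $T''$. Whitening gives a mixture of $N(b)$.

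\paragraph{Stability.}
Compare the actual run with the exact run that uses the same Gaussian variables and nearby orthonormal bases. The matrix $T$ is fixed before these variables are drawn, so the two probability estimates apply to that run. \textsc{Peel} has loss $K^{O(\ell^2)}$. The other stages are constant in number. By Lemmas~\ref{lem:fit} and~\ref{lem:perturb}, and the bounds above, each has tame loss. For whitening, note that the Gram matrix is tame and positive definite, so its inverse square root has a tame Lipschitz constant nearby.
\end{proof}

\subsection{Exploring the Grammar}

\begin{algorithm}[ht]
\caption{Learning a sparsely connected grammar}\label{alg:sparse}
\begin{algorithmic}[1]
\Procedure{LearnSparse}{draws}\Comment{Theorem~\ref{thm:sparse}}
\State Estimate $f_2,\dots,f_{d+5}$. Put the whitening of $f$ in a first-in first-out queue.
\While{the queue is not empty}
\State Remove a mixture, and run \textsc{Separate} on it.
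\For{each normalized series returned}
\State Compare its length-two part with those of the known symbols.
\If{none is within $1/(2\kappa)$}
\State Create a new symbol with this series. Enqueue the mixture of its children.
\EndIf
\State Record the matched or new symbol as a child of the mixture's parent, if any.
\EndFor
\EndWhile
\State Give each symbol $a$ the rule weights $\wt y_2^a$ and $\textsc{Fit}(\wt y^a,\wt y^{N(a)})$.
\State Give the first symbol, as its root weight, the total frequency of two-word sentences.
\State \Return this grammar, with negative weights replaced by zero.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Formal version of Theorem~\ref{thm:sparse_informal}]\label{thm:sparse}
Consider a $\phi$-smooth PCFG that is sparsely connected with depth $d$. Let $\epsilon,\delta\in(0,1)$ and $L\ge2$, and suppose that $\phi$, $d$ and $k$ (or upper bounds on them) are known. Algorithm~\ref{alg:sparse} uses
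\begin{align*}
(nk\phi/\delta)^{O(d^3)}\cdot\poly(L/\epsilon)
\end{align*}
draws and time, and needs only the frequencies of sentences with at most $d+5$ words. With probability at least $1-\delta$ over the grammar, the draws and its own randomness, it returns a grammar with nonnegative weights. After a renaming of symbols, this grammar has the true in-terminals and child sets, and
\begin{align*}
\sum_{\substack{\tau\ \mathrm{labeled}\\ \mathrm{at\ most}\ L\ \mathrm{leaves}}}\big|\mathrm{weight}(\tau)-\Pr[\tau]\big|\le\epsilon .
\end{align*}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:event} with failure probability $\delta/3$. With $m$ draws, the frequencies have Euclidean error at most $\eta=\sqrt{3/(m\delta)}$, except with probability $\delta/3$. Give each call to \textsc{Separate} failure probability $\delta/(3(k+1))$. These choices change $K$ only polynomially. Take $\eta\le K^{-Cd^3}\epsilon/L$ for a sufficiently large absolute constant $C$.

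Say that the initial mixture has level $0$, and that mixtures produced from level $j$ have level $j+1$. We claim that the following hold for each level $j$ that occurs.
\begin{itemize}
\item Each input at level $j$ is within $K^{O((j+1)d^2)}\eta$ of a mixture of the correct group, up to length $d+5-j$.
\item The symbols created at level $j$ are exactly the in-terminals at distance $j$ from $\rt$, each created once.
\end{itemize}

At level $0$ the first claim holds because $f=y^{\rt}$. Suppose that the second claim holds below level $j$ and that the first holds at level $j$. By (S3) we have $j\le d+1$, so the inputs are available up to length at least four. Lemma~\ref{lem:separate} therefore applies, and it multiplies the error by $K^{O(d^2)}$. By \eqref{eq:mixture}, the constant in this exponent is the same at every level. All errors stay below $1/(8\kappa)$. By \eqref{eq:apart}, two estimates are matched exactly when they belong to the same in-terminal. The algorithm is thus performing breadth-first search. This proves the second claim at level $j$ and the first at level $j+1$.

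There are at most $k+1$ calls to \textsc{Separate}. After them we know every in-terminal and every child set. We also know every $\wt y^a$ up to length four, within error $K^{O(d^3)}\eta$.

Let $D=\diag(1/m_a)_{a\in\I}$, so that $\wt y=Dy$. The series $\wt y^a$ splits over $\wt y^{N(a)}$, and its coefficients are the rule weights after the change of basis by $D$. Apply Lemma~\ref{lem:inherit} to the tuple of a group containing $a$, with a scaled coordinate projection. It shows that $\wt y_2^{N(a)}$ is the last member of a regular tuple. By Lemma~\ref{lem:fit}, the rule weights are recovered within error $K^{O(d^3)}\eta$.

In this basis the root weight is $m_{\rt}$, the total probability of two-word sentences, which is estimated within $n\eta$. All exact weights are nonnegative, so replacing negative estimates by zero does not increase any error.

In the analysis, change the basis of the output by $D^{-1}$. This matrix is diagonal and tame. So every labeled tree keeps its weight, and the resulting weights are within $K^{O(d^3)}\eta$ of the true probabilities. Lemma~\ref{lem:trees} gives the stated error.

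\paragraph{Time complexity.}
The cost has three parts.
\begin{itemize}
\item The choice of $\eta$ requires $m=K^{O(d^3)}(L/\epsilon)^2$ draws. Each is read for at most $d+6$ words.
\item Each of the at most $k+1$ calls to \textsc{Separate} performs linear algebra in dimension $n^{O(d)}$.
\item Matching symbols and making the final calls to \textsc{Fit} take $\poly(n,k)$ linear algebra operations in dimension $\poly(n,k)$.
\end{itemize}
We stop any run that exceeds these bounds, which happens only on the failure event. The total time is $(nk\phi/\delta)^{O(d^3)}\poly(L/\epsilon)$.
\end{proof}

\end{document}
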